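\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}
\newtheorem{observation}{\it Observation}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hb}{h_{\mathrm{b}}}

\begin{document}

\title{Fundamental Limits of Prediction Beyond Conditional Entropy: A Common-Information Perspective}
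\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang and Zhu bounded the $\mathcal{L}_p$ error of any predictor from below in terms of the conditional entropy of the output given the available data. We show that their bound is the first member of an infinite hierarchy of bounds, all expressed in Shannon information measures and all valid for arbitrary algorithms and data distributions. One member multiplies their bound, up to a factor of at most $4$, by the exponential of the amount by which the data violate the Ingleton inequality. The gain is unbounded, even for stationary processes without side information, and every finite level of the hierarchy can be exponentially weaker than a later one. For $p=2$, our constants are exact at the first level and asymptotically exact at high levels. We also characterize, up to constant factors, all prediction bounds whose exponent is linear in the joint entropies of the data: they correspond exactly to the upper bounds on G\'acs--K\"orner common information that are linear in mutual informations.
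\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{ntropy} limits the accuracy with which one random quantity can be inferred from another. A small error has small differential entropy, while no processing of the observations can push the entropy of the error below the conditional entropy of the unknown. This argument gives the estimation counterpart of Fano's inequality \cite{CT}. Kanter \cite{Kanter} and Shepp, Slepian, and Wyner \cite{SSW} used entropy to limit the advantage of nonlinear over linear prediction of moving averages.

For stationary Gaussian processes, the resulting limit is the Kolmogorov--Szeg\"o formula. Fang and Zhu \cite[Theorem~1]{FZ} extended it to all $\mathcal{L}_p$ norms, all data distributions, and causal side information. If $\widehat{\by}_k$ is computed from the past outputs and the inputs seen so far, $\bz_k=(\by_{0,\ldots,k-1},\bx_{0,\ldots,k})$, then
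\begin{equation}\label{eq:FZ}
\|\by_k-\widehat{\by}_k\|_p\ \geq\ \frac{2^{h(\by_k|\bz_k)}}{c_p},
\qquad c_p=2\,\Gamma\!\left(1+\frac1p\right)(p\mathrm{e})^{1/p}.
\end{equation}
Equality can hold for every value of $h(\by_k|\bz_k)$, which suggests that Shannon entropies have nothing more to say about prediction error. Indeed, the refinements known to us bring in other quantities, such as R\'enyi entropies \cite{LYZ}, or small-ball probabilities combined with various information measures \cite{CGZ,XR,EVG}.

In this paper, we show that Shannon entropies alone give bounds that exceed \eqref{eq:FZ} by an arbitrarily large factor. Take any two further random variables $\ba$ and $\bb$, for instance two future outputs, and let
\[
V=I(\bz_k;\by_k)-I(\bz_k;\by_k|\ba)-I(\bz_k;\by_k|\bb)-I(\ba;\bb).
\]
The condition $V\leq 0$ is the Ingleton inequality \cite{Ingleton}, which holds for ranks of subspaces but can fail for entropies. A special case of our main result, Theorem~\ref{thm:main}, is
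\begin{equation}\label{eq:intro}
\|\by_k-\widehat{\by}_k\|_p\ \geq\ \frac{2^{h(\by_k|\bz_k)}}{c_p}\,\max\left\{1,\frac{2^{V}}{\kappa}\right\},
\end{equation}
with $\kappa=4$ for all $p$, and $\kappa=8/(3\sqrt3)<1.54$ for $p=2$. The reason is that an accurate prediction is nearly a common function of $\bz_k$ and $\by_k$. Mutual information that cannot be put into this form is of no use to a predictor, yet \eqref{eq:FZ} gives full credit for it.

Theorem~\ref{thm:main} attaches a bound to every binary tree of auxiliary variables, and the tree with two leaves gives \eqref{eq:FZ} with its exact constant. For $p=2$, the constant for $n$ leaves is asymptotically optimal (Theorem~\ref{thm:sharp}). Larger trees can be exponentially better than all trees of a given size, and than all bounds that depend only on the marginal laws and the distribution of the likelihood ratio (Theorem~\ref{thm:sep}).

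We then determine how far entropic bounds can go. The joint entropies of the output and the observed variables never improve \eqref{eq:FZ} (Proposition~\ref{prop:observed}), so variables that the predictor does not see are essential. Once these are admitted, a bound with linear exponent is valid if and only if it comes from an upper bound on G\'acs--K\"orner common information (Theorem~\ref{thm:char}).

Section~II collects the tools. Section~III proves the tree bounds and examines their sharpness. Section~IV characterizes entropic prediction bounds, Section~V records the consequences for generalization and recursion, and Section~VI concludes.

Several ingredients come from the theory of common information \cite{GK,Wits}. Hammer, Romashchenko, Shen, and Vereshchagin \cite{HRSV} derived the Ingleton inequality from the existence of a common information, and Makarychev, Makarychev, Romashchenko, and Vereshchagin \cite{MMRV} gave a robust version; see \cite{MR} for recent work. The trees are those of Dougherty, Freiling, and Zeger \cite[Theorem~3]{DFZ}, and they extend Romashchenko's iterated conditional independence, studied in \cite{MM}. Forming an auxiliary variable by adding independent noise is familiar from Ozarow's converse for multiple descriptions \cite{Ozarow}. To our knowledge, the prediction bounds, the analysis of their constants, and the characterization are new.

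\section{Preliminaries}

Random variables are written in boldface and take values in standard Borel spaces. Logarithms have base $2$. We write $H$ for entropy, $h$ for differential entropy, $\hb$ for the binary entropy function, and $I$ for mutual information, which takes values in $[0,\infty]$. The notation $\ba^N$ stands for $N$ independent copies of $\ba$. Throughout, $1\leq p\leq\infty$ and $c_\infty=2$. We put
\[
\beta(m)=\inf_{t>0}\frac{(1+t)^m}{t^{m-1}}=\frac{m^m}{(m-1)^{m-1}},\qquad m\geq1,
\]
so that $\beta(1)=1$, $\beta(2)=4$, and $\beta(m)/m\to\mathrm{e}$.

Let $G_p(\mu)$ be the law with density proportional to $\exp(-|v|^p/(p\mu^p))$, or the uniform law on $[-\mu,\mu]$ if $p=\infty$. Its $\mathcal{L}_p$ norm is $\mu$. We use its maximum-entropy property \cite[Lemma~1]{FZ}.

\begin{lemma}\label{lem:max}
If a real random variable $\bv$ has a density and $\|\bv\|_p\leq\mu$, then $h(\bv)\leq\log(c_p\mu)$. Equality holds for $\bv\sim G_p(\mu)$.
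\end{lemma}

\begin{definition}\label{def:tree}
An \emph{information tree} $\T$ for a pair $(\bz,\by)$ is a finite rooted tree in which every internal node $\nu$, including the root, has two children $\nu0$ and $\nu1$. Each node is labeled by a random variable $\bu_\nu$, jointly distributed with $(\bz,\by)$. The root is labeled by a constant, every leaf is labeled $\bz$ or $\by$, and at least one leaf is labeled $\by$. We write $n$ for the number of leaves and $\ell$ for the number of leaves labeled $\by$. The \emph{cost} of $\T$ given a random variable $\bs$ is
\[
C(\T|\bs)=\sum_{\nu\ \mathrm{internal}} I(\bu_{\nu0};\bu_{\nu1}\,|\,\bu_\nu,\bs).
\]
When $\bs$ is constant, we write $C(\T)$.
\end{definition}

\begin{definition}
For finite-valued $\ba$ and $\bb$, the G\'acs--K\"orner common information $K(\ba;\bb)$ is the largest entropy of a variable that is almost surely both a function of $\ba$ and a function of $\bb$ \cite{GK}. It is attained by the \emph{common part}, namely the connected component containing $(\ba,\bb)$ in the bipartite graph of pairs of positive probability.
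\end{definition}

A \emph{derivation of length $d$} for $(\ba,\bb)$ is a sequence of pairs $(\ba_i,\bb_i)$, $0\leq i\leq d$, such that $(\ba_0,\bb_0)$ has the law of $(\ba,\bb)$ and
\[
I(\ba_d;\bb_d)=0,\qquad I(\ba_i;\bb_i|\ba_{i+1})=I(\ba_i;\bb_i|\bb_{i+1})=0\quad(i<d).
\]
A derivation gives a tree of cost zero with $n=2^{d+1}$ and $\ell=2^d$: the root has children $\ba_d,\bb_d$, and each node labeled $\ba_{i+1}$ or $\bb_{i+1}$ has children $\ba_i,\bb_i$. Derivations can be lengthened by appending constants. Moreover, $N$ independent copies of a derivation form a derivation for $(\ba^N,\bb^N)$.

\begin{lemma}[{\cite[Theorem~2 and proof of Lemma~2]{MM}}]\label{lem:MM}
Every finite-valued pair with $K(\ba;\bb)=0$ has a derivation. Moreover, let $q_0=1/2$ and $q_{d+1}=q_d-q_d^2/2$, so that $q_1=3/8$ and $q_d\to0$. Two uniform bits that differ with probability $q_d$ have a derivation of length $d$ consisting of uniform bits.
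\end{lemma}

The last tool is the Ahlswede--K\"orner lemma, in the form stated in \cite[Lemma~2]{Kaced}; see also \cite{MMRV}. For an index set $S$, we write $\bu_S=(\bu_i)_{i\in S}$.

\begin{lemma}\label{lem:AK}
Let $\bu_0,\ldots,\bu_m$ be finite-valued. There are functions $\bw_N$ of $(\bu_1^N,\ldots,\bu_m^N)$ such that
\[
H(\bu_S^N|\bw_N)=N H(\bu_S|\bu_0)+o(N)\qquad\text{for every }S\subseteq\{1,\ldots,m\}.
\]
\end{lemma}

\section{Fundamental Limits of Prediction from Information Trees}

At time $k$, a predictor observes $\bz_k=(\by_{0,\ldots,k-1},\bx_{0,\ldots,k})$ and produces an estimate $\widehat{\by}_k$ of the real output $\by_k$. The inputs may be absent. A randomized predictor also uses a seed independent of all the other variables. Our lower bounds apply for each value of the seed, so in the proofs we take $\widehat{\by}_k$ to be a function of $\bz_k$. We drop the index $k$ when it plays no role, and write $\be=\by-\widehat{\by}$.

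We begin by turning a predictor into an approximate common function of $\bz$ and $\by$.

\begin{observation}\label{obs}
Suppose that $\|\be\|_p<\infty$ and that $h(\by|\bs)$ is finite. Let $\bv\sim G_p(\mu)$ be independent of everything else, let $0\leq\lambda\leq1$, and put
\[
\bw=\widehat{\by}+\lambda\be+\bv=\by-(1-\lambda)\be+\bv .
\]
Then
\begin{align}
I(\bw;\by|\bz,\bs)&\leq h(\bv+\lambda\be)-h(\bv),\label{eq:o1}\\
I(\bw;\bz|\by,\bs)&\leq h(\bv-(1-\lambda)\be)-h(\bv),\label{eq:o2}\\
I(\bw;\by|\bs)&\geq h(\by|\bs)-h(\bv-(1-\lambda)\be).\label{eq:o3}
\end{align}
\end{observation}

Indeed, the left side of \eqref{eq:o1} is at most $I(\bw-\widehat{\by};\by,\bz,\bs)$, which equals the right side. Subtracting $\by$ instead of $\widehat{\by}$ gives \eqref{eq:o2}, and \eqref{eq:o3} follows from $h(\by|\bw,\bs)\leq h(\by-\bw)$. The entropies of the sums are finite, since they are at least $h(\bv)$ and are bounded above by Lemma~\ref{lem:max}.

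Next, a tree limits the information that such a variable can carry. The following proposition combines the induction of \cite[Theorem~3]{DFZ} with the mutual-information error terms of \cite{MMRV} and \cite[Theorem~3]{MM}.

\begin{proposition}\label{prop:tree}
Let $\T$ be an information tree for $(\bz,\by)$. Suppose that, given $(\bz,\by)$, the variable $\bw$ is independent of the collection formed by $\bs$ and all the labels. If $I(\bw;\bz|\by,\bs)$ and $I(\bw;\by|\bz,\bs)$ are finite, then
\[
I(\bw;\by|\bs)\leq C(\T|\bs)+(\ell-1)I(\bw;\bz|\by,\bs)+(n-\ell)I(\bw;\by|\bz,\bs).
\]
\end{proposition}

\begin{IEEEproof}
All terms below are conditioned on $\bs$, which we suppress. For a label $\bu$, put $\rho(\bu)=I(\bw;\bz,\by|\bu)$. By the conditional independence assumption, adjoining labels to the pair $(\bz,\by)$ in this expression does not change its value. Let an internal node have label $\bu$, and let its children have labels $\ba$ and $\bb$. The chain rule gives
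\begin{align*}
\rho(\bu)&=I(\bw;\ba|\bu)+I(\bw;\bz,\by|\ba,\bu)\\
&\leq I(\ba;\bb|\bu)+I(\bw;\ba|\bb,\bu)+I(\bw;\bz,\by|\ba,\bu)\\
&\leq I(\ba;\bb|\bu)+I(\bw;\bz,\by,\ba,\bu|\bb)+I(\bw;\bz,\by,\bu|\ba)\\
&=I(\ba;\bb|\bu)+\rho(\bb)+\rho(\ba).
\end{align*}
Applying this from the root down to the leaves, we obtain
\[
I(\bw;\bz,\by)\leq C(\T)+\ell\rho(\by)+(n-\ell)\rho(\bz).
\]
Here $\rho(\by)=I(\bw;\bz|\by)$ and $\rho(\bz)=I(\bw;\by|\bz)$, and the left side equals $I(\bw;\by)+\rho(\by)$. Subtracting the finite quantity $\rho(\by)$ gives the claim.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\T$ be any information tree for $(\bz_k,\by_k)$, and let $\bs$ be any random variable such that $h(\by_k|\bs)$ is finite. Every prediction algorithm satisfies
\begin{equation}\label{eq:main}
\|\by_k-\widehat{\by}_k\|_p\ \geq\ \frac{2^{\,h(\by_k|\bs)-C(\T|\bs)}}{\kappa\,c_p}
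\end{equation}
with $\kappa=\beta(\ell)$. For $p=2$, the inequality also holds with $\kappa=\sqrt{\beta(n)}/2$.
\end{theorem}

\begin{IEEEproof}
We may assume that $\|\be\|_p<\infty$. Fix a finite $D>\|\be\|_p$. Substituting Observation~\ref{obs} into Proposition~\ref{prop:tree} yields
\begin{equation}\label{eq:master}
h(\by|\bs)-C(\T|\bs)\leq h(\bv)+\ell\,\big[h(\bv-(1-\lambda)\be)-h(\bv)\big]+(n-\ell)\big[h(\bv+\lambda\be)-h(\bv)\big].
\end{equation}

First take $\lambda=0$ and $\mu=tD$, where $t>0$. The last bracket vanishes, and $\|\bv-\be\|_p\leq(1+t)D$. By Lemma~\ref{lem:max}, the right side of \eqref{eq:master} is at most
\[
\log(c_ptD)+\ell\log\frac{1+t}{t}=\log\left(c_pD\,\frac{(1+t)^\ell}{t^{\ell-1}}\right).
\]

For $p=2$, take instead $\lambda=1/2$ and $\mu=\sqrt t\,D/2$. Since $\bv$ is centered and independent of $\be$, we have $\|\bv\pm\be/2\|_2\leq\sqrt{1+t}\,D/2$. The right side of \eqref{eq:master} is then at most
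\[
\log\frac{c_2\sqrt t\,D}{2}+\frac n2\log\frac{1+t}{t}
=\log\left(\frac{c_2D}{2}\sqrt{\frac{(1+t)^n}{t^{n-1}}}\right).
\]
In both cases, take the infimum over $t$ and let $D$ decrease to $\|\be\|_p$.
\end{IEEEproof}

The predictor need not have access to $\bs$ or to the internal labels. They may be future samples, hidden states, or variables constructed only for the analysis.

\subsection{Special Cases}

Let the root have the two leaves $\bz_k$ and $\by_k$ as children, and take $\bs=\bz_k$. The cost is zero and both values of $\kappa$ equal $1$, so \eqref{eq:main} is exactly \eqref{eq:FZ}. Four leaves give the following conditional form of \eqref{eq:intro}.

\begin{corollary}\label{cor:ing}
Let $\bs$ be a function of $\bz_k$, with $h(\by_k|\bs)$ and $h(\by_k|\bz_k)$ finite. For arbitrary $\ba$ and $\bb$, put
\[
V=I(\bz_k;\by_k|\bs)-I(\bz_k;\by_k|\ba,\bs)-I(\bz_k;\by_k|\bb,\bs)-I(\ba;\bb|\bs).
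\]
Then \eqref{eq:intro} holds for every prediction algorithm, with $\kappa=4$ for all $p$ and with $\kappa=8/(3\sqrt3)$ for $p=2$.
\end{corollary}

\begin{IEEEproof}
Give the root the children $\ba$ and $\bb$, and give each of them the children $\bz_k$ and $\by_k$. Then $n=4$, $\ell=2$, and $h(\by_k|\bs)-C(\T|\bs)=h(\by_k|\bz_k)+V$. Take the larger of \eqref{eq:main} and \eqref{eq:FZ}.
\end{IEEEproof}

In particular, $V>\log\kappa$ certifies that no algorithm can attain \eqref{eq:FZ}. This certificate depends only on the data, whereas the equality conditions in \cite{FZ} refer to the errors of a given predictor.

\subsection{Sharpness of the Constant}

Let $\kappa_n^*$ be the smallest $\kappa$ for which \eqref{eq:main} holds at $p=2$ for all data and all trees with $n$ leaves.

\begin{theorem}\label{thm:sharp}
We have $\kappa_2^*=1$, $3\sqrt3/4\leq\kappa_4^*\leq8/(3\sqrt3)$, and
\[
\lim_{n\to\infty}\frac{\kappa_n^*}{\sqrt{\beta(n)}/2}=1 .
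\]
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, we build Gaussian trees from configurations of points.

\emph{Step 1: Reduction to geometry.} To each point $P$ of a Euclidean space, associate the variable $\bu_P=\tau\bg_0+\langle P,\bg\rangle$, where $(\bg_0,\bg)$ is standard Gaussian. As $\tau\to\infty$, conditioning on one of these variables has a vanishing effect on the covariances of their differences. Hence, for noncollinear $P,Q,R$,
\[
I(\bu_P;\bu_Q|\bu_R)=I(\bu_P-\bu_R;\bu_Q-\bu_R|\bu_R)\to-\log\sin\angle PRQ .
\]
Fix a unit vector $f_0$, and let $\by=\bu_{f_0}$ and $\widehat{\by}=\bz=\bu_{-f_0}$. Then $\|\be\|_2=2$, and for $P\neq Q$,
\[
h(\by)-I(\bu_P;\bu_Q)=h(\by)-h(\bu_P)+h(\bu_P-\bu_Q|\bu_Q)\to\log(c_2|P-Q|).
\]
Consider a tree whose nonroot nodes are points and whose $n$ leaves lie at $\pm f_0$. Let $P,Q$ be the children of the root. At every other internal node $\nu$, let $\theta_\nu\in(0,\pi)$ be the angle subtended by its children. With $\bs$ constant, \eqref{eq:main} gives
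\begin{equation}\label{eq:geom}
(\kappa_n^*)^2\geq\frac14|P-Q|^2\prod_\nu\sin^2\theta_\nu .
\end{equation}
The choice $P,Q=\pm f_0$ shows that $\kappa_2^*\geq1$. Next let $f\perp f_0$ be a unit vector, and take $P,Q=\pm\sqrt3f$, each with children $\pm f_0$. Both angles equal $\pi/3$, so $(\kappa_4^*)^2\geq27/16$.

\emph{Step 2: Subtrees with right angles only.} Use coordinates in the plane with basis $(f_0,f)$. Let $r_0=0$, and define $r_i>0$ by $r_i(r_i-r_{i-1})=1$. The leaves $(\pm1,0)$ subtend a right angle at $(0,r_1)=(0,1)$. For $i\geq1$, the points $(0,r_i)$ and $(1,0)$ subtend a right angle at $(1,r_i)$. The points $(1,r_i)$ and $(-1,0)$ subtend a right angle at $(0,r_{i+1})$, by the definition of $r_{i+1}$.

Thus $r_jf$ is the top of a subtree with $2j$ leaves, all of whose angles are right angles. Since $r_i\geq1$ and $r_i^2-r_{i-1}^2=2-r_i^{-2}$, we have $r_j\to\infty$, and therefore $r_j^2/(2j)\to1$.

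\emph{Step 3: Joining the subtrees.} Let $M\geq3$. Choose unit vectors $f_1,\ldots,f_M\perp f_0$ with pairwise inner products $-1/(M-1)$; they sum to zero. Put
\[
P_i=\frac{M-1}{M-i}(f_1+\cdots+f_i),\qquad 1\leq i\leq M-1 .
\]
Then $P_1=f_1$ and $P_{M-1}=-(M-1)f_M$. For $2\leq i\leq M-1$, give $P_i$ the children $P_{i-1}$ and $f_i$. Give the root the children $P_{M-1}$ and $f_M$, which are at distance $M$.

We have $\langle P_i,f_l\rangle=1$ for $1\leq l\leq i$, and
\[
\langle P_i,P_{i-1}\rangle=|P_{i-1}|^2=\frac{(M-1)(i-1)}{M-i+1},\qquad
\langle P_{i-1},f_i\rangle=-\frac{|P_{i-1}|^2}{M-1}.
\]
The nonzero vectors $P_i-P_{i-1}$ and $P_i-f_i$ are therefore perpendicular to $P_{i-1}$ and $f_i$, respectively. All four vectors lie in one plane, so the angle $\theta_i$ at $P_i$ has the same sine as the angle between $P_{i-1}$ and $f_i$:
\[
\sin^2\theta_i=1-\frac{|P_{i-1}|^2}{(M-1)^2}=\frac{M}{M-1}\cdot\frac{M-i}{M-i+1}.
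\]
The product telescopes, and $M^2\prod_{i=2}^{M-1}\sin^2\theta_i=\beta(M)$.

Dilate this configuration by $r_j$, and attach the subtree of Step~2 at each point $r_jf_i$. By \eqref{eq:geom},
\[
(\kappa^*_{2jM})^2\geq r_j^2\beta(M)/4 .
\]
The sequence $\kappa_n^*$ is nondecreasing, because a leaf can be given two children with its own label at no cost. Taking $M=\lfloor\sqrt n\rfloor$ and $j=\lfloor n/(2M)\rfloor$ gives $(\kappa_n^*)^2\geq(1-o(1))\,\mathrm{e}n/4$, as required.
\end{IEEEproof}

The number $27/16$ is the extremal Ingleton ratio of $4\times4$ positive definite matrices, conjectured by Hall and Johnson \cite{HJ} and established in \cite{BB,Sendov}. We have not determined whether non-Gaussian variables make $(\kappa_4^*)^2$ larger, and we make no claim of sharpness for $\beta(\ell)$ when $\ell\geq2$.

\subsection{Relation to Earlier Information-Theoretic Bounds}

A simple model separates the levels of the hierarchy from one another and from earlier bounds. Let $\by$ be uniform on $[0,1)$, and let $\bz$ consist of its first $N$ binary digits, each flipped independently with probability $q$. The constant predictor $1/2$ has error at most $1/2$. On the other hand, \eqref{eq:FZ} gives only $2^{-N(1-\hb(q))}/c_p$.

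\begin{theorem}\label{thm:sep}
In this model, let $q=q_d$ with $d\geq1$.
\begin{itemize}
\item[(a)] A tree with $2^{d+1}$ leaves gives $\|\be\|_p\geq1/(\beta(2^d)c_p)$. This is tight up to a factor independent of $N$.
\item[(b)] For every $\bs$ and every tree with $\ell$ leaves labeled $\by$, the right side of \eqref{eq:main} is at most $2^{-N(1-\ell\hb(q))}/c_p$.
\item[(c)] There is another joint law with the same marginals, under which the likelihood ratio $\mathrm{d}P_{\by\bz}/\mathrm{d}(P_\by\times P_\bz)$ has the same conditional distribution given either variable, and under which some predictor satisfies
\[
\mathbb{E}|\be|^p\leq2\left(\tfrac12+\sqrt{q(1-q)}\right)^N\qquad\text{for all }1\leq p<\infty .
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
For (a), take $N$ copies of the derivation in Lemma~\ref{lem:MM}, and let the remaining digits of $\by$ be independent of them. The associated tree has cost zero, and $h(\by)=0$.

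For (b), apply Proposition~\ref{prop:tree} with $\bw=\bz$. Since $H(\bz|\by,\bs)\leq N\hb(q)$, it gives
\[
h(\by|\bs)-C(\T|\bs)\leq h(\by|\bz,\bs)+(\ell-1)N\hb(q)\leq-N(1-\ell\hb(q)).
\]
Both values of $\kappa$ are at least $1$.

For (c), list the probabilities of the $2^N$ flip patterns as $\pi_0\geq\pi_1\geq\cdots$. Let $\br$ be independent of $\by$, with $\Pr(\br=i)=\pi_i$. Identify binary strings with integers, and let the new observation be $\bz=\lfloor2^N\by\rfloor+\br\bmod2^N$. In both models $\bz$ is uniform, and the likelihood ratio, given either variable, is distributed as $2^N\pi_\br$.

Take $\widehat{\by}=2^{-N}\bz$. We always have $|\be|\leq1$. Moreover, $|\be|\leq2^{-N}(\br+1)$ unless the sum wraps around, which happens with probability $2^{-N}\mathbb{E}\br$. Hence $\mathbb{E}|\be|^p\leq2^{1-N}\mathbb{E}(\br+1)$. As in Ar{\i}kan's guessing bound \cite{Arikan}, the inequality $i+1\leq\sum_j\sqrt{\pi_j/\pi_i}$ gives
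\[
\mathbb{E}(\br+1)\leq\Big(\sum_j\sqrt{\pi_j}\Big)^2=\left(1+2\sqrt{q(1-q)}\right)^N,
\]
and (c) follows.
\end{IEEEproof}

For $d=1$, the tree is that of Corollary~\ref{cor:ing}, with $V=N(1-\hb(3/8))$. Thus $2^V$ cannot be replaced by $2^{(1+\varepsilon)V}$ in \eqref{eq:intro}, whatever the constant. Since $q_d\to0$, parts (a) and (b) also show that trees of any bounded size can all be exponentially weaker than one larger tree.

By (c), for finite $p$, every valid bound that depends only on the marginals and on these distributions of the likelihood ratio is exponentially small in this model. This covers the rate--distortion converse, bounds by conditional R\'enyi entropies, and the unconditional bounds by mutual information, $f$-informativity, and Sibson information in \cite{CGZ,XR,EVG}. It does not cover methods that use other features of the joint law, such as maximal correlation \cite{Wits} or the Ziv--Zakai bound \cite{ZZ}, and we do not claim that Theorem~\ref{thm:main} dominates those.

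\subsection{Relation to the Kolmogorov--Szeg\"o Formula}

For a stationary process without side information, \eqref{eq:FZ} gives the bound $2^{h_\infty(\by)}/c_p$, where $h_\infty(\by)$ is the entropy rate. This is the generalized Kolmogorov--Szeg\"o bound of \cite{FZ}. The joint entropies of the process itself can improve it by any factor.

\begin{corollary}\label{cor:stat}
For every $R>0$, there is a stationary, finitely dependent process with uniform marginals and finite entropy rate such that the choice
\[
\bs=\by_{0,\ldots,k-2},\qquad\ba=\by_{k+3},\qquad\bb=\by_{k+5}
\]
gives $V\geq R$ for all $k\geq1$. For this process, the bound of Corollary~\ref{cor:ing} is at least $2^{R-2}\cdot2^{h_\infty(\by)}/c_p$.
\end{corollary}

\begin{IEEEproof}
Let $(\ba_0,\bb_0,\ba_1,\bb_1)$ be the derivation of length one for $q_1=3/8$. For each integer $j$, take an independent copy of $(\ba_0^N,\bb_0^N,\ba_1^N,\bb_1^N)$, and assign its four blocks, in order, to the times $j-1,j,j+3,j+5$. Each time $k$ receives one block of each kind, from four different copies. Use these blocks, in a fixed order, as the first $4N$ binary digits of $\by_k$, and append fresh fair digits. The process is stationary and finitely dependent, its marginals are uniform, and $-4N\leq h_\infty(\by)\leq0$.

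The six positive differences among $-1,0,3,5$ are distinct. Hence every copy other than the $k$th meets at most one of the times $k-1,k,k+3,k+5$. The $k$th copy does not meet the times $0,\ldots,k-2$.

Given $\bs$, we may replace $\bz_k$ by $\by_{k-1}$ in $V$. Each term of $V$ is then a conditional mutual information between the samples at two of these four times. Such terms add over the independent copies and fresh digits, and only the $k$th copy contributes. Thus $V=N(1-\hb(3/8))$. Choose $N$ large, and use $h(\by_k|\by_{0,\ldots,k-1})\geq h_\infty(\by)$.
\end{IEEEproof}

\section{Fundamental Limits of Entropic Bounds}

We now ask which prediction bounds can be expressed through joint entropies at all. Consider real random variables $\bu_0,\ldots,\bu_m$. The output is $\by=\bu_0$, and the predictor observes $\bz=(\bu_1,\ldots,\bu_r)$, where $1\leq r\leq m$. Call the data \emph{regular} if all joint differential entropies $h(\bu_S)$ are finite.

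When every variable other than the output is observed, no continuous function of the joint entropies improves \eqref{eq:FZ}.

\begin{proposition}\label{prop:observed}
Let $r=m$, and fix $p$. For any regular data and any $\varepsilon>0$, there are regular data whose joint entropies are all within $\varepsilon$ of the given ones, and for which a predictor attains equality in \eqref{eq:FZ}.
\end{proposition}

\begin{IEEEproof}
Joint entropies are linear combinations of the marginal entropies and the mutual informations $I(\bu_S;\bu_T)$ for disjoint $S,T$. Rescaling the variables sets the marginal entropies arbitrarily. It changes neither the mutual informations nor the attainability of \eqref{eq:FZ}. It therefore suffices to approximate the mutual informations, and after quantization we may start from finite-valued variables.

Take $(\bw_N,\bu_1^N,\ldots,\bu_m^N)$ from Lemma~\ref{lem:AK}. For disjoint $S,T\subseteq\{1,\ldots,m\}$,
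\[
I(\bw_N,\bu_S^N;\bu_T^N)=H(\bu_T^N)+H(\bu_S^N|\bw_N)-H(\bu_{S\cup T}^N|\bw_N)
=N I(\bu_0,\bu_S;\bu_T)+o(N).
\]
The mutual informations not involving $\bw_N$ are exactly $N$ times the original ones. Now, on an independent event of probability $1-1/N$, replace all $m+1$ variables by a new symbol. This divides each mutual information by $N$ and adds $\hb(1/N)$. For large $N$, we obtain finite-valued variables $(\bw,\bu_1',\ldots,\bu_m')$ that approximate the given mutual informations, with $\bw$ a function of the others.

Code all values by integers, and add an independent uniform variable on $[0,1)$ to each $\bu_i'$. Let the new output be $\by'=\Lambda\bw+\bv$, with $\bv\sim G_p(1)$ independent. These data are regular. As $\Lambda\to\infty$, Fano's inequality gives $H(\bw|\by')\to0$, so replacing $\bw$ by $\by'$ has a vanishing effect on the mutual informations. The predictor $\Lambda\bw$ has error norm $1$, and the conditional entropy of $\by'$ given the observations is $h(\bv)=\log c_p$. Hence equality holds in \eqref{eq:FZ}.
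\end{IEEEproof}

For general $r$, consider a bound of the form $\log\|\be\|_p\geq\sum_S\alpha_Sh(\bu_S)-\text{const}$. Rescaling each variable shows that $\sum_{S\ni i}\alpha_S$ must equal $1$ for $i=0$ and $0$ for $i\geq1$; this parallels Chan's balance condition \cite{Chan}. By the chain rule, the linear form can therefore be written as $h(\by)-L(\bu)$, where
\begin{equation}\label{eq:L}
L(\bu)=\sum_{S\cap T=\emptyset}\lambda_{S,T}\,I(\bu_S;\bu_T)
\end{equation}
with real coefficients of either sign. The next theorem identifies the valid choices of $L$.

\begin{theorem}\label{thm:char}
Fix $p\in[1,\infty]$ and a form $L$ as in \eqref{eq:L}. The following statements are equivalent.
\begin{itemize}
\item[(i)] There is $\gamma>0$ such that $\|\by-\widehat{\by}\|_p\geq\gamma\,2^{h(\by)-L(\bu)}$ for all regular data and all predictors.
\item[(ii)] $K\big(\bu_0;(\bu_1,\ldots,\bu_r)\big)\leq L(\bu)$ for all finite-valued $\bu_0,\ldots,\bu_m$.
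\end{itemize}
When they hold, one may take $\gamma=2^{-5\|\lambda\|_1}$, where $\|\lambda\|_1=\sum|\lambda_{S,T}|$.
\end{theorem}

\begin{IEEEproof}
Assume (i), and take finite-valued variables. Let $\bmm$ be the common part of $\bu_0$ and $(\bu_1,\ldots,\bu_r)$, coded by integers, and write $K=H(\bmm)$. For each value $i$ of $\bmm$, divide $[i,i+1)$ into intervals whose lengths are the probabilities $\Pr(\bu_0=u|\bmm=i)$. Using independent randomness, let $\by$ be uniform on the interval assigned to the value of $\bu_0$. Its density on $[i,i+1)$ is $\Pr(\bmm=i)$, so $h(\by)=K$.

Code the other variables by integers, and add independent uniform variables on $[0,1)$ to them. The resulting data are regular and have the same mutual informations as before. The predictor $\bmm+1/2$ has error at most $1/2$, so $\gamma2^{K-L}\leq1/2$. Applying this to $N$ independent copies of the finite-valued variables multiplies both $K$ and $L$ by $N$. Letting $N\to\infty$ proves (ii).

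Conversely, assume (ii). By rescaling $\by$, it suffices to show that
\[
\|\be\|_p\leq1\quad\Longrightarrow\quad h(\by)\leq L(\bu)+5\|\lambda\|_1 .
\]
Let $\bq_j$ and $\widehat{\bq}_j$ be $\lfloor\by\rfloor$ and $\lfloor\widehat{\by}\rfloor$ clipped to $[-j,j]$. Then $\mathbb{E}|\bq_j-\widehat{\bq}_j|\leq\mathbb{E}|\be|+1\leq2$. Let $\bu_i^{(l)}$ be $\bu_i$ clipped to $[-l,l]$ and rounded down to a multiple of $2^{-l}$, and put $\bz^{(l)}=(\bu_1^{(l)},\ldots,\bu_r^{(l)})$. These quantizations are nested and generate the original $\sigma$-fields.

Fix $j$. For all large $l$, the variable $\bq_j$ is a function of $\bu_0^{(l)}$. Also, the bounded variable $\widehat{\bq}_j$, being a function of $\bz$, is within $\mathcal{L}_1$ distance $1$ of an integer-valued function $\br$ of $\bz^{(l)}$. Thus $\bd=\bq_j-\br$ satisfies $\mathbb{E}|\bd|\leq3$. Comparing its law with the probabilities $2^{-|i|}/3$, $i\in\mathbb{Z}$, gives
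\[
H(\bd)\leq\log3+3<5 .
\]
Replace $\bu_1^{(l)}$ by $(\bu_1^{(l)},\bd)$. This changes each mutual information in \eqref{eq:L} by at most $H(\bd)$, and it makes $\bq_j$ a common function of the output and the observations. By (ii),
\[
H(\bq_j)\leq L(\bu^{(l)})+5\|\lambda\|_1 .
\]
As $l\to\infty$, each mutual information converges to its finite unquantized value. Letting $j\to\infty$ afterwards, we obtain $h(\by)\leq H(\lfloor\by\rfloor)\leq L(\bu)+5\|\lambda\|_1$.
\end{IEEEproof}

In particular, the set of valid exponents does not depend on $p$. Under this correspondence, \eqref{eq:FZ} is the elementary inequality $K\leq I$. For repeated sources, the tree bounds reach $K$ itself.

\begin{corollary}\label{cor:GK}
For every finite-valued pair $(\ba,\bb)$, there is $d$ with the following property. Let $N\geq1$ and $\bz=\ba^N$, and let $\by$ be generated from $\bb^N$ by any channel such that $h(\by)$ is finite. Then every predictor satisfies
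\[
\|\by-\widehat{\by}\|_p\geq\frac{2^{h(\by)-NK(\ba;\bb)}}{\beta(2^d)\,c_p}.
\]
For every $N$, some channel and predictor have error at most $\frac12\,2^{h(\by)-NK(\ba;\bb)}$.
\end{corollary}

\begin{IEEEproof}
Given any value of the common part $\bmm$, the pair has zero common information. By Lemma~\ref{lem:MM}, the conditional laws have derivations, which we may take to have one length $d$. Taking $N$ copies and using data processing at the leaves gives a tree for $(\bz,\by)$ with $C(\T|\bmm^N)=0$. Apply Theorem~\ref{thm:main}, noting that $h(\by|\bmm^N)\geq h(\by)-NK(\ba;\bb)$. The last assertion is the construction in the first half of the proof of Theorem~\ref{thm:char}.
\end{IEEEproof}

\section{Fundamental Limits of Generalization and Recursion}

The proof of Theorem~\ref{thm:main} makes no use of the time structure of $\bz_k$. It therefore also strengthens the generalization and recursion bounds of \cite[Theorems~2 and~3]{FZ}, which are the two-leaf cases of the next result.

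\begin{corollary}
Let $\kappa$ be as in Theorem~\ref{thm:main}, and assume that the conditional entropies below are finite.
\begin{itemize}
\item Let $\bz=(\bx_{\mathrm{test}},\bx_{1,\ldots,k},\by_{1,\ldots,k})$. For every learning algorithm and every information tree for $(\bz,\by_{\mathrm{test}})$,
\[
\|\by_{\mathrm{test}}-\widehat{\by}_{\mathrm{test}}\|_p\geq\frac{2^{h(\by_{\mathrm{test}}|\bs)-C(\T|\bs)}}{\kappa\,c_p}.
\]
\item Let $\by_{k+1}=\by_k+g_k(\by_{0,\ldots,k})+\bn_k$ and $\bz=(\by_0,\bn_{0,\ldots,k-1})$. For all recursion functions and every information tree for $(\bz,\bn_k)$,
\[
\|\by_{k+1}-\by_k\|_p\geq\frac{2^{h(\bn_k|\bs)-C(\T|\bs)}}{\kappa\,c_p}.
\]
\end{itemize}
\end{corollary}

\begin{IEEEproof}
In the first case, $\widehat{\by}_{\mathrm{test}}$ is a predictor based on $\bz$. In the second, induction shows that $\by_{0,\ldots,k}$ is a function of $\bz$. Thus $-g_k(\by_{0,\ldots,k})$ is a predictor of $\bn_k$ based on $\bz$, and its error is $\by_{k+1}-\by_k$.
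\end{IEEEproof}

\section{Conclusion}

The conditional-entropy bound on prediction error is the first level of a hierarchy of Shannon-entropic bounds. Higher levels can improve it without limit, although they give nothing where it is already exact, as for Gaussian data with $p=2$. Up to constant factors, the valid bounds with linear exponent are precisely those arising from upper bounds on common information. The optimal constants for a fixed tree size remain open, beginning with the value of $(\kappa_4^*)^2$ in the interval $[27/16,\,64/27]$.

\end{document}
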